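\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\title{A short convergence proof for an implicit exact penalty iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the convergence theorem of Ito and Takeuchi for a
fixed point iteration on a regularized exact penalty functional. Descent is
read off from one tangent inequality, with no quadratic majorant and no energy
identity. Two examples show how the theorem must be interpreted, and for convex
problems with a minimizer we also prove that the whole sequence converges.
\end{abstract}

\section{Introduction}
This note concerns the problem
\begin{equation}\label{Const}
\min_{x\in\R^n}\ F(x)\quad\mbox{subject to}\quad Gx\le g,
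\end{equation}
with $F\in C^1(\R^n)$, $G\in\R^{m\times n}$ and $g\in\R^m$. The exact penalty
method replaces the constraint by the term $\beta\sum_i\max(0,(Gx-g)_i)$,
$\beta>0$; see the monographs \cite{Ber,IK}. Rounding off the corner of the
maximum with a parameter $\epsilon>0$ leads to
\begin{equation}\label{Reg}
J_\epsilon(x)=F(x)+\beta\sum_{i=1}^m\phi_\epsilon((Gx-g)_i),\qquad
\phi_\epsilon(s)=\begin{cases}
\epsilon/2, & s\le0,\\
s^2/(2\epsilon)+\epsilon/2, & 0\le s\le\epsilon,\\
s, & s\ge\epsilon.
\end{cases}
\end{equation}
Ito and Takeuchi \cite{IT} solve $J_\epsilon'(x)=0$ by writing
$\phi_\epsilon'(s)=w(s)s$ and taking the weight $w$ from the previous iterate.
Their main result \cite[Theorem 2]{IT} asserts a descent inequality and global
convergence when the sets of inactive constraints are eventually nested.

Iterations with lagged weights are known as the Ka\v{c}anov method
\cite{HW,Zei}, lagged diffusivity \cite{CM}, half-quadratic minimization
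\cite{CBAB} and iteratively reweighted least squares \cite{BCWW,KMS}. The
customary proof of descent has two stages. One first constructs a quadratic
majorant of the penalty, typically from the concavity of
$t\mapsto\phi_\epsilon(\sqrt t)$. One then estimates the change of the
quadratic model over a step. The proofs in \cite{BDN,GK,IT} are of this kind.
We need neither stage. We bound the penalty by its tangent at the \emph{new}
iterate, a device familiar from convex splitting schemes \cite{Eyre}, and
observe that the error caused by lagging the weight has the right sign.

Two points in \cite[Theorem 2]{IT} need to be made precise. The statement gives
no range of $k$ for the descent inequality, and the inequality can fail when
the inactive set strictly shrinks. This happens at most $m$ times once the sets
are nested. Also, global convergence is not defined there. The proof ends with
the decrease of $J_\epsilon(x^k)$ and the square summability of the steps, for
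which it tacitly uses a lower bound on $J_\epsilon$. We prove these conclusions,
with these two qualifications, and the stationarity of all cluster points.
Convergence of the iterates themselves is false under the stated hypotheses
alone, and we prove it in two cases.

Section 2 contains the algorithm and the proof. Section 3 compares the proof
with the customary one. Section 4 gives the counterexamples behind the
qualifications above, and Section 5 applies the argument to total variation
type penalties.

\section{Algorithm and Convergence Proof}
\subsection{The fixed point iteration}
The derivative of $\phi_\epsilon$ is
\[
\phi_\epsilon'(s)=w(s)\,s,\qquad
w(s)=\begin{cases}1/\max(\epsilon,s), & s\ge0,\\ 0, & s<0.\end{cases}
\]
It is continuous and nondecreasing, so $\phi_\epsilon$ is convex. The weight
$w$ is nonincreasing on $[0,\infty)$. For a sequence $\{x^k\}$ put
\[
d^k=x^{k+1}-x^k,\quad y^k=Gx^k-g,\quad
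\chi_k=\operatorname{diag}(w(y^k_i)),\quad \I^k=\{i:y_i^k<0\}.
\]
Given $\alpha>0$ and a symmetric positive definite matrix $P$, the iteration of
\cite{IT} is
\begin{equation}\label{Fix}
\alpha Pd^k+F'(x^k)+\beta\,G^t\chi_k\,y^{k+1}=0 .
\end{equation}
Since $y^{k+1}=y^k+Gd^k$, it can be carried out as follows.

\medskip
\noindent{\bf Algorithm 1 (Ito and Takeuchi).}\\[4pt]
Step 0. Choose any $x^0\in\R^n$ and put $k=0$.\\[4pt]
Step 1. Solve the positive definite system
\begin{equation}\label{d}
M_kd^k=-J_\epsilon'(x^k),\qquad M_k=\alpha P+\beta\,G^t\chi_kG .
\end{equation}
Step 2. Put $x^{k+1}=x^k+d^k$, increase $k$ and go to Step 1.

\begin{theorem}\label{main}
Suppose that, for some $\omega>0$ and all $x,\hat x\in\R^n$,
\begin{equation}\label{R}
F(\hat x)-F(x)+\omega\|\hat x-x\|^2\le\big(F'(x)+\alpha P(\hat x-x),\,\hat x-x\big),
\end{equation}
and that $\I^{k+1}\subset\I^k$ for all $k\ge k_0$. Then
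\begin{equation}\label{descent}
\omega\|d^k\|^2+J_\epsilon(x^{k+1})-J_\epsilon(x^k)\le0
\end{equation}
for all $k\ge k_0$, except possibly at the steps where the inclusion is strict,
of which there are at most $m$. Unless $J_\epsilon(x^k)\to-\infty$, the values
$J_\epsilon(x^k)$ converge,
\[
\sum_k\|d^k\|^2<\infty,\qquad J_\epsilon'(x^k)\to0,
\]
and every cluster point of $\{x^k\}$ is a stationary point of $J_\epsilon$.
If instead $\I^k\subset\I^{k+1}$ for all $k\ge k_0$, the same holds with no
exceptional steps.
\end{theorem}

\begin{proof}
Apply \eqref{R} to $F$ and the tangent inequality
$\phi_\epsilon(t)-\phi_\epsilon(s)\le w(t)\,t\,(t-s)$ to each penalty term, and
then substitute \eqref{Fix}:
\begin{align}
\omega\|d^k\|^2+J_\epsilon(x^{k+1})-J_\epsilon(x^k)
&\le(F'(x^k)+\alpha Pd^k,d^k)+\beta\,(\chi_{k+1}y^{k+1},Gd^k)\notag\\
&=\beta\sum_i y_i^{k+1}\big(w(y_i^{k+1})-w(y_i^k)\big)\big(y_i^{k+1}-y_i^k\big).
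\label{key}
\end{align}
If $\I^k\subset\I^{k+1}$, no summand is positive. Indeed, for $i\in\I^k$ both
weights vanish; for $i\notin\I^{k+1}$ both arguments lie in $[0,\infty)$, where
$w$ is nonincreasing; and for any other $i$ all three factors are negative.
This gives \eqref{descent} under either hypothesis, since a decreasing sequence
of subsets of $\{1,\dots,m\}$ changes at most $m$ times.

Thus $J_\epsilon(x^k)$ is eventually nonincreasing. If its limit is finite,
summing \eqref{descent} gives $\sum_k\|d^k\|^2<\infty$. As
$0\le w\le1/\epsilon$, the matrices $M_k$ are bounded, so
$J_\epsilon'(x^k)=-M_kd^k\to0$. By continuity $J_\epsilon'$ vanishes at every
cluster point.
\end{proof}

\begin{rem}
Condition \eqref{R} is the hypothesis $R(x,\hat x)\ge\omega\|x-\hat x\|^2$ of
\cite{IT}, written out, and \eqref{descent} has the same constant as there.
The proof in \cite{IT} discards the sum
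$\sum_{i\in\I^k}[\phi_\epsilon(y_i^{k+1})-\phi_\epsilon(y_i^k)]$. This is
legitimate only if $y_i^{k+1}\le0$ on $\I^k$, so that proof does not remove
the exceptional steps either.
\end{rem}

\subsection{Convergence of the whole sequence}
The following supplement goes beyond what is proved in \cite{IT}. Case (a) is a
classical argument of Ostrowski \cite{Ost}. Case (b) uses a Bregman distance as
a Lyapunov function, as in \cite{ABB}, together with the quasi-Fej\'er argument
of \cite{BGIS}.

\begin{cor}\label{whole}
Under the hypotheses of Theorem \ref{main}, $\{x^k\}$ converges to a stationary
point of $J_\epsilon$ in each of the following cases:
\begin{itemize}
\item[(a)] $\{x^k\}$ has a cluster point and the stationary points of
$J_\epsilon$ are isolated;
\item[(b)] $F$ is convex and $J_\epsilon$ has a minimizer.
\end{itemize}
\end{cor}

\begin{proof}
In both cases $J_\epsilon(x^k)\to-\infty$ is impossible.

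(a) Let $\bar x$ be a cluster point; it is stationary. For small $r>0$ the
compact shell $r\le\|x-\bar x\|\le2r$ contains no stationary point, hence only
finitely many iterates. Since $d^k\to0$, late steps cannot jump across the
shell. The iterates visit the ball $\|x-\bar x\|<r$ infinitely often, so they
eventually stay in it.

(b) For some $k_1$ the complement $\mathcal A$ of $\I^k$ is independent of
$k\ge k_1$. For any minimizer $x^*$ put $y^*=Gx^*-g$ and
\[
V(x)=\frac\alpha2\,(P(x-x^*),x-x^*)
+\beta\sum_{j\in\mathcal A}\int_{y_j^*}^{(Gx-g)_j}\frac{s-y_j^*}{\max(\epsilon,s)}\,ds .
\]
The integrals are nonnegative and $V(x^*)=0$. The integrands are Lipschitz on
$\R$, so $V'$ has a Lipschitz constant $L$. For $k\ge k_1$ we have
$V'(x^k)=M_k(x^k-x^*)$. Hence \eqref{d} and the convexity of $J_\epsilon$ give
\[
V(x^{k+1})-V(x^k)\le(J_\epsilon'(x^k),x^*-x^k)+\frac L2\|d^k\|^2\le\frac L2\|d^k\|^2 ,
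\]
and therefore
\[
\frac\alpha2\,(P(x^l-x^*),x^l-x^*)\le V(x^k)+\frac L2\sum_{p\ge k}\|d^p\|^2,
\qquad l\ge k\ge k_1 .
\]
So $\{x^k\}$ is bounded. It has a cluster point, which is stationary and thus a
minimizer. Take this point as $x^*$. The right side then tends to zero along a
subsequence of $k$, and $x^l\to x^*$.
\end{proof}

\section{Half-quadratic method}
For comparison we recall the customary proof in the present notation. Its first
stage is the majorization
\begin{equation}\label{major}
\phi_\epsilon(t)\le\phi_\epsilon(s)+\frac{w(s)}2\,(t^2-s^2),\qquad s\ge0 .
\end{equation}
Its second stage relates the weighted differences of squares in \eqref{major}
to the iteration. This is done either by characterizing $x^{k+1}$ as the
minimizer of a quadratic model or, as in \cite{IT}, by an energy identity based
on $2t(t-s)=t^2-s^2+(t-s)^2$. Heid and Wihler \cite{HW} avoid \eqref{major} by
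damping the step according to the Lipschitz constant of the gradient, to which
the penalty here contributes up to $\beta\|G\|^2/\epsilon$.

In \eqref{key} there is no damping and no squares of the residuals are formed.
The tangent inequality already has the form of the penalty term in \eqref{Fix},
with $\chi_{k+1}$ in place of $\chi_k$, so it only remains to compare two
weights. Both proofs rest on the monotonicity of $w$ on $[0,\infty)$. The
longer one also applies to nonconvex penalties \cite{GK}, and it yields an
additional decrease $\frac\beta2(\chi_kGd^k,Gd^k)$. That term enters
\cite[Corollary 2]{IT} but is not part of \cite[Theorem 2]{IT}.

\section{Examples}
In both examples $n=m=1$ and $G=P=\alpha=1$.

\subsection{Example 1: An exceptional step}
We use the data of the model problem in \cite[Section 2.1]{IT}:
$F(x)=x^2/2$, $g=-1$, $\beta=2$, $\epsilon=0.1$ and $x^0=-1.2$. Condition
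\eqref{R} holds with $\omega=1/2$, and \eqref{Fix} reads
\[
y^{k+1}=\frac1{1+2w(y^k)}>0 .
\]
Thus $\I^0=\{1\}$ and $\I^k=\emptyset$ for $k\ge1$, so $\I^{k+1}\subset\I^k$
for all $k\ge0$. However, $x^1=0$ and
\[
J_\epsilon(x^0)=0.82<2=J_\epsilon(x^1).
\]
Hence \eqref{descent} cannot be asserted for every $k\ge k_0$.

\subsection{Example 2: Divergent iterates}
Let $g=0$, $x^0<0$ and $F(x)=\log(1+e^x)$. Since $F''\le1/4$, condition
\eqref{R} holds with $\omega=7/8$. By induction $x^{k+1}=x^k-F'(x^k)<x^k$ and
$\I^k=\{1\}$ for all $k$. As $F'$ has no zero, $x^k\to-\infty$, although
$J_\epsilon$ is convex and positive. So Corollary \ref{whole} does require a
hypothesis beyond those of Theorem \ref{main}.

If we take $F(x)=x$ instead, then \eqref{R} holds with $\omega=1$ and $d^k=-1$
for all $k$. So the alternative $J_\epsilon(x^k)\to-\infty$ cannot be omitted
from Theorem \ref{main}.

\section{Application to total variation type penalties}
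The regularized denoising functionals in \cite[Section 5]{IT} have the form
$J_\epsilon(x)=F(x)+\sum_i\eta_i\,\phi_\epsilon(\|B_ix\|)$, with matrices $B_i$
and $\eta_i>0$. The corresponding iteration is
\[
\alpha Pd^k+F'(x^k)+\sum_i\eta_i\,w(\|B_ix^k\|)\,B_i^tB_ix^{k+1}=0 .
\]
Descent for schemes of this type is known \cite{BDN,CM}, and the argument above
recovers it. Put $a=B_ix^k$, $b=B_ix^{k+1}$, $s=\|a\|$ and $t=\|b\|$. The
tangent inequality, the monotonicity of $w$ and the Cauchy--Schwarz inequality
give, in turn,
\[
\phi_\epsilon(t)-\phi_\epsilon(s)\le w(t)\,t\,(t-s)\le w(s)\,t\,(t-s)\le w(s)\,(b,b-a).
\]
Multiply by $\eta_i$, sum over $i$ and add \eqref{R} with $x=x^k$,
$\hat x=x^{k+1}$. The right side vanishes by the iteration. Thus under
\eqref{R} alone, \eqref{descent} holds for every $k$, and the other conclusions
of Theorem \ref{main} follow as before.

\begin{thebibliography}{99}
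\bibitem{ABB} F. Alvarez, J. Bolte and O. Brahic, \emph{Hessian Riemannian
gradient flows in convex programming}, SIAM J. Control Optim., 43 (2004),
pp. 477--501.

\bibitem{BDN} S. Bartels, L. Diening and R. H. Nochetto, \emph{Unconditional
stability of semi-implicit discretizations of singular flows}, SIAM J. Numer.
Anal., 56 (2018), pp. 1896--1914.

\bibitem{Ber} D. P. Bertsekas, \emph{Constrained Optimization and Lagrange
Multiplier Methods}, Academic Press, New York, 1982.

\bibitem{BGIS} R. Burachik, L. M. Gra\~na Drummond, A. N. Iusem and
B. F. Svaiter, \emph{Full convergence of the steepest descent method with
inexact line searches}, Optimization, 32 (1995), pp. 137--146.

\bibitem{BCWW} J. V. Burke, F. E. Curtis, H. Wang and J. Wang,
\emph{Matrix-free solvers for exact penalty subproblems}, arXiv:1402.1917, 2014.

\bibitem{CM} T. F. Chan and P. Mulet, \emph{On the convergence of the lagged
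diffusivity fixed point method in total variation image restoration}, SIAM J.
Numer. Anal., 36 (1999), pp. 354--367.

\bibitem{CBAB} P. Charbonnier, L. Blanc-F\'eraud, G. Aubert and M. Barlaud,
\emph{Deterministic edge-preserving regularization in computed imaging}, IEEE
Trans. Image Process., 6 (1997), pp. 298--311.

\bibitem{Eyre} D. J. Eyre, \emph{Unconditionally gradient stable time marching
the Cahn--Hilliard equation}, Mater. Res. Soc. Symp. Proc., 529 (1998),
pp. 39--46.

\bibitem{GK} D. Ghilli and K. Kunisch, \emph{On a monotone scheme for nonconvex
nonsmooth optimization with applications to fracture mechanics},
arXiv:1804.07634, 2018.

\bibitem{HW} P. Heid and T. P. Wihler, \emph{A modified Ka\v{c}anov iteration
scheme with application to quasilinear diffusion models}, ESAIM Math. Model.
Numer. Anal., 56 (2022), pp. 433--450.

\bibitem{IK} K. Ito and K. Kunisch, \emph{Lagrange Multiplier Approach to
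Variational Problems and Applications}, SIAM, Philadelphia, 2008.

\bibitem{IT} K. Ito and T. Takeuchi, \emph{Nonsmooth method for constrained
optimization}, arXiv:1210.1301, 2012.

\bibitem{KMS} C. K\"ummerle, T. Masak and D. St\"oger, \emph{Tight
majorizations and convergence rates of nuclear norm minimization IRLS},
arXiv:2608.23765, 2026.

\bibitem{Ost} A. M. Ostrowski, \emph{Solution of Equations and Systems of
Equations}, second ed., Academic Press, New York, 1966.

\bibitem{Zei} E. Zeidler, \emph{Nonlinear Functional Analysis and its
Applications II/B}, Springer-Verlag, New York, 1990.
\end{thebibliography}
\end{document}
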